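# The Source–Target Frontier of Transfer $Q$-Learning over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer $Q$-learning uses trajectories from a source task to learn a target Markov decision process. The known rate for sparse linear models hides a factor exponential in the horizon $T$ and excludes changes in the dynamics. We determine the correct horizon dependence under both reward and transition shift, including the leading constant in the exponent. With $M$ actions, shared dynamics and a sparse reward difference, $N$ source and $n_0\le N$ target trajectories suffice for a fixed accuracy if and only if
$$(\log N)^2-\big(\log (N/n_0)\big)^2\ \ge\ (2+o(1))\,T\log M\,\log\log N .$$
A transition shift of squared Hellinger size $\eta$ caps the useful source size at $1/\eta$. The upper bound is attained by an estimator that calibrates re-targeted Bellman residuals on half-spaces. It needs neither Bellman completeness nor knowledge of $\eta$. The lower bound holds offline in fixed dimension, and for fully adaptive learners in high dimension.

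## 1 Introduction

Transfer learning for high-dimensional regression has a well-understood division of labor. The source sample pays for the common coefficient, and the target sample pays for the difference between tasks [15]. Chen, Li and Jordan [5] carried this principle to finite-horizon reinforcement learning (RL). For an $s$-sparse linear optimal $Q$-function and a reward contrast of $\ell_1$-size $h$, they proved
$$\|\hat\theta_t-\theta_t\|_2^2\ \lesssim\ \|\hat\theta_{t+1}-\theta_{t+1}\|_2^2+\frac{s\log p}{N}+h\sqrt{\frac{\log p}{n_0}} .\tag{1}$$
They left transition shift and the choice among several sources as open problems. Later work treats sieve and neural approximations [3, 4, 16] and tabular models with shifted dynamics [18].

Our subject is the horizon, which is what separates this problem from regression. Iterating (1) multiplies both error terms by $C^T$. Exponential factors of this kind go back to Murphy [17]. We ask how much of the factor is necessary, and whether source data can reduce it.

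Existing single-task results do not settle this.

- The exponential lower bound of [21] uses stagewise samples that do not form trajectories.
- The trajectory lower bound of [12] concerns policy evaluation with a general function class.
- The polynomial upper bound of [23] requires the data distribution to dominate every transition kernel.
- Exponents of order $\sqrt T$ appear in [13] for running time, and in [14] for policy learning with resets. The latter balances the length of a block of stages against error growth between blocks, and we use a balance of the same kind.

We know of no earlier result giving the joint requirement on source and target sample sizes as $T$ grows.

Our contribution has three parts. First, we give an estimator that satisfies a version of (1) across $k$ stages at once, for every $k$. Crossing $k$ stages multiplies the squared error by $O(k)$ instead of $C^k$. The price is a factor $M^k$, and only the source sample pays it.

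Second, we prove a matching lower bound. Together the two bounds locate the boundary between sufficient and insufficient sample sizes. Put
$$U=\sqrt{T\log M\,\log T}.$$
Without a source, $e^{(1+o(1))U}$ target trajectories are necessary and sufficient. With $N=e^{aU}$, $n_0=e^{bU}$ and $a\ge b>0$, the boundary is the hyperbola $a=(b+1/b)/2$.

Third, we answer the two questions of [5] in this model. Given enough source data, a reward shift costs a polynomial in $T$, whereas a transition shift is amplified by $e^{(1+o(1))U}$. Choosing offline between two known sources has the same exponent as learning with no source. In high dimension, online exploration does not move the boundary.

**Organization.** Section 2 sets up the model and Section 3 gives the algorithms. Section 4 states the guarantees, and Section 5 works out their consequences. Section 6 concludes. All proofs are in Appendix A.

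## 2 Formulation of Transfer between MDPs

### 2.1 Target and source MDPs

The target task carries the superscript $(0)$ and the source task the superscript $(1)$. Both are time-inhomogeneous Markov decision processes (MDPs). They share a state space, $M\ge2$ actions, a horizon $T\ge3$ and a discount factor $\gamma\in(0,1]$. We write $\bar r^{(i)}_t(\mathbf s,a)$ for the mean rewards.

The optimal value functions of the target satisfy
$$Q_t^*(\mathbf s,a)=\bar r_t^{(0)}(\mathbf s,a)+\gamma\,\mathbb E^{(0)}[V^*_{t+1}(\mathbf s_{t+1})\mid \mathbf s_t=\mathbf s,a_t=a],\qquad V_t^*=\max_aQ_t^*(\cdot,a),$$
with $V_{T+1}^*=0$. The loss of a policy $\pi$ in the target is
$$\operatorname{Loss}(\pi)=\mathbb E[V_1^*(\mathbf s_1)-V_1^\pi(\mathbf s_1)]=\mathbb E^\pi\sum_{t=1}^T\gamma^{t-1}\{V_t^*(\mathbf s_t)-Q_t^*(\mathbf s_t,a_t)\}.\tag{2}$$

The offline data are $n_0\ge1$ target and $N\ge1$ source trajectories, all independent. Actions are uniformly random, as in a sequentially randomized trial. Let $P^{(i)}$ be the law of the state–action sequence in task $i$.

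**Assumption 1 (Model).** There are known features $w_t(\mathbf s,a)\in\mathbb R^p$ with $\|w_t(\mathbf s,a)\|_\infty\le B$ such that $Q_t^*=w_t^\top\theta_t$ and $\|\theta_t\|_0\le s$. All rewards and all values of $Q_t^*$ lie in $[-1,1]$.

We abbreviate $\mathbf w_t=w_t(\mathbf s_t,a_t)$.

**Assumption 2 (Design).** In both tasks, for every $t$, every unit vector $v$ and every $q\ge2$,
$$\|v^\top\mathbf w_t\|_{L^2}\ge1/\kappa,\qquad \|v^\top\mathbf w_t\|_{L^q}\le\kappa\sqrt q .$$

So the designs are sub-Gaussian and well conditioned. Nothing is assumed about Bellman backups of functions other than $V^*$, or about coverage of the states visited by an optimal policy.

### 2.2 Similarity characterization on rewards and transitions

**Assumption 3 (Similarity).** For every $t$ we have $\bar r_t^{(0)}-\bar r_t^{(1)}=w_t^\top\delta_t$, where
$$\delta_t\in\mathcal D=\{\delta:\|\delta\|_1\le h,\ \|\delta\|_0\le m\}.$$
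In addition, $\int(\sqrt{dP^{(0)}}-\sqrt{dP^{(1)}})^2\le\eta$.

The choice $m=p$ gives the $\ell_1$ contrast of [5]. The case $\eta=0$ covers shared transitions and a shared initial law. A mixture of sources with common dynamics is one source with the averaged contrast.

We write $\Omega$ for the class of instances (a feature map and two tasks) satisfying Assumptions 1–3. Constants $c,C$ depend only on $\kappa$ and $M$.

*Remark 1.* In [5] the designs need only have similar covariance matrices. Here any difference between the designs is charged to $\eta$. The boundedness conditions and uniform randomization are also additional to [5].

## 3 Transfer $Q$-learning by Half-Space Calibration

### 3.1 Why errors grow across stages

The following example is modeled on [20]. There are two actions and the state is $X\in\{\pm1,\pm2\}$. Action 1 has mean reward zero and leads to $2\operatorname{sgn}X$. Action 2 has mean reward $-1/4$ and leads to a random sign. The features for each action are $(1,X)$, and $\gamma=1$.

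Suppose the next-stage estimate has a small error $cX$ under action 1. Least squares turns it into
$$\frac{2\,\mathbb E|X|}{\mathbb EX^2}\,cX=\frac65\,cX$$
at the current stage, even with infinitely many observations. The residuals reveal the failure, because their mean on $\{a=1,X\ge2\}$ is nonzero.

This suggests checking residuals in the tails of the design. The mean error over the top $\alpha$-fraction at stage $t$ is then controlled by the mean error over the top $\alpha/M$-fraction at stage $t+1$. After $k$ stages we reach a tail of probability about $M^{-k}$. A sub-Gaussian variable has mean only $O(\sqrt k)$ on such a tail. A large source sample is valuable because it contains observations that far out.

### 3.2 Offline-to-offline transfer

Let $\Theta$ be the set of sequences $\theta'=(\theta'_t)_{t\le T}$ with $\|\theta_t'\|_0\le s$ and $\sup|w_t^\top\theta_t'|\le1$. Set $\theta'_{T+1}=0$. Following the re-targeting idea of [5], define the residual
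$$R_t(\theta',\delta')=r_t+\mathbf w_t^\top\delta_t'+\gamma\max_aw_{t+1}(\mathbf s_{t+1},a)^\top\theta'_{t+1}-\mathbf w_t^\top\theta_t'.$$

Let $\mathcal H_t$ consist of the events $\{v^\top\mathbf w_t>z\}$ and $\{v^\top\mathbf w_t\ge z\}$ with $\|v\|_0\le2s$ and $z\in\mathbb R$. Put
$$\ell=\log\{pT(n_0+N)\},\qquad L=(1+hB)^2s\ell .$$
Fix a sufficiently large constant $\lambda=\lambda(\kappa,M)$. Hats denote sample averages. We call $(\theta',\delta')$ *$\nu'$-calibrated* on a sample if
$$\big|\hat{\mathbb E}[\mathbb 1_HR_t(\theta',\delta')]\big|\le\lambda\Big(\sqrt{\nu'\hat P(H)}+\nu'\Big)\qquad\text{for all }t\text{ and all }H\in\mathcal H_t .$$

**Algorithm 1.** For $\nu'=2^jL/N$, $j=0,1,\dots$, look for $\theta'\in\Theta$ and $\delta'\in\mathcal D^T$ such that:

1. $(\theta',0)$ is $(L/n_0)$-calibrated on the target sample.
2. $(\theta',\delta')$ is $\nu'$-calibrated on the source sample.
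3. For every $t$,
$$\big\|\hat{\mathbb E}^{(0)}[\mathbf w_tr_t]-\hat{\mathbb E}^{(1)}[\mathbf w_t(r_t+\mathbf w_t^\top\delta_t')]\big\|_\infty\le\lambda\sqrt{\ell/n_0+\nu'} .$$

Return the first solution $(\hat\theta,\hat\delta)$ and the greedy policy $\hat\pi$ of $\hat\theta$. If no solution exists even for some $\nu'\ge2+L/N$, return zero.

Several ingredients have precedents. Constraining Bellman residuals through test functions is the approach of [24], and level sets of pairs of candidates are used in [23]. Half-space indicators come from specification testing [7], multiscale residual constraints from [6], and the third condition from the Dantzig selector [2].

### 3.3 Offline-to-online transfer

With online access to the target, we use the explore-then-commit scheme of [5]. Play $n_0$ episodes with uniform actions, run Algorithm 1, and follow $\hat\pi$ thereafter. The regret is the sum of the losses of the policies used in the target episodes.

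## 4 Theoretical Results

### 4.1 Convergence rate

Write $\Delta_t=\hat\theta_t-\theta_t$, with $\Delta_t=0$ for $t>T$. Define
$$\nu=\frac LN+\eta,\qquad e_\delta^2=\min\Big\{h^2,\ h\sqrt{\ell/n_0+\nu},\ m(\ell/n_0+\nu)\Big\}.$$

**Theorem 4.1 (Convergence rate of Algorithm 1).** Under Assumptions 1–3, with probability at least $1-e^{-\ell}$, for all $t$ and all $k\ge1$,
$$\|\Delta_t\|_2^2\le C\big(\gamma^{2k}k\,\|\Delta_{t+k}\|_2^2+k^3e_\delta^2+M^k\nu\big).\tag{3}$$
On the same event, (3) also holds with $(e_\delta,\nu)$ replaced by $(0,L/n_0)$. Moreover,
$$\operatorname{Loss}(\hat\pi)\le2TB\sqrt{2s}\,\max_t\|\Delta_t\|_2 .$$

The case $k=1$ is the counterpart of (1). The second form of (3) means that an unrelated source cannot spoil the target-only guarantee. Iterating (3) gives, for every $k$,
$$\max_t\|\Delta_t\|_2^2\le(Ck)^{\lceil T/k\rceil}\big(k^2e_\delta^2+M^k\nu\big).\tag{4}$$

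*Remark 2 (Discounting).* For any $\gamma<1$, choose $k$ of order $(1-\gamma)^{-1}\log\{2/(1-\gamma)\}$ so that $C\gamma^{2k}k\le1/2$. Then (3) gives
$$\max_t\|\Delta_t\|_2^2\le2C(k^3e_\delta^2+M^k\nu).$$
The horizon now enters only through the logarithm $\ell$.

### 4.2 The minimax frontier

From now on $\gamma=1$. For the lower bounds we require
$$\kappa\ge\kappa_0(M),\qquad p\ge3M,\qquad s\ge2M,\qquad m\ge2,\qquad B\ge\sqrt T,\tag{5}$$
where $\kappa_0(M)$ is a constant. Define
$$N_e=n_0+\frac1{1/N+\eta},\qquad \rho=\frac1{N_e}+\min\Big\{h^2,\frac1{n_0}\Big\}.$$
Here $N_e$ is the effective sample size for the dynamics, and $\rho$ is the one-stage squared error with dimension factors omitted.

**Theorem 4.2 (Lower bound).** Assume (5), fix $k\ge1$, and let
$$\varepsilon^2=c\min\Big\{1,\ (1+k)^{(T-2)/k}\rho,\ \frac{M^k}{TN_e}\Big\}.$$
There are two instances in $\Omega$ such that every offline estimator has $\|\hat\theta_1-\theta_1\|_2>\varepsilon$ with probability at least $1/4$ on one of them. The same holds for $\operatorname{Loss}(\hat\pi)>\varepsilon$ and every offline policy learner.

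Both $k^{T/k}$ and $M^k$ in (4) therefore have counterparts in the lower bound. Letting $k$ vary with the stage makes the exponents match. Let $T\to\infty$ with $\kappa$, $M$ and a constant $c_0$ fixed. The other parameters and the accuracy $\varepsilon$ may depend on $T$, subject to
$$\max\{s,B,h,\ell,\min(m,h\sqrt{n_0})\}\le T^{c_0},\qquad \varepsilon\le\frac1{40},\qquad\frac{\log(\varepsilon^2/\rho)}{\log T}\to\infty.\tag{6}$$
This covers sparse contrasts. It also covers the range $h\le s\sqrt{\log p/n_0}$ in which (1) improves on single-task learning.

**Theorem 4.3 (The source–target frontier).** Assume (5) and (6), and put
$$\Lambda=\frac{\log^2(N_e\varepsilon^2)-\log^2(N_e\rho)}{2\,T\log M\,\log\log(N_e\varepsilon^2)} .$$

(a) If $\liminf\Lambda>1$, Algorithm 1 achieves $\max_t\|\Delta_t\|_2\le\varepsilon$ and $\operatorname{Loss}(\hat\pi)\le\varepsilon$ with probability tending to one, uniformly over $\Omega$.

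(b) If $\limsup\Lambda<1$, there are two instances in $\Omega$ such that every offline estimator has $\|\hat\theta_1-\theta_1\|_2>\varepsilon$ with probability at least $1/2-o(1)$ on one of them. The same holds for $\operatorname{Loss}(\hat\pi)>\varepsilon$ and every offline policy learner.

Part (b) does not use the first condition in (6).

*Remark 3 (The hard instances).* They need only $3M$ features, in the action-block form of [5]. They also have a linear *source* $Q$-function if $\eta>1/N$. The same can be arranged whenever $h\ge M$ and $m>M$.

### 4.3 Regret of offline-to-online transfer

By Theorem 4.3(a), the scheme of Section 3.3 has loss at most $\varepsilon$ per episode, with high probability, once $n_0$ passes the frontier. In high dimension no learner can get there sooner.

**Theorem 4.4 (Online lower bound).** Assume the conditions of Theorem 4.3(b) and $p\ge T^4N_e$. Consider any learner that chooses its actions adaptively in $N$ source and $n_0$ target episodes. There is an instance in $\Omega$ on which its final policy has loss above $\varepsilon$ with probability $1-o(1)$. There is also an instance on which its expected regret is at least $(1-o(1))n_0\varepsilon$.

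## 5 Analytical Case Studies

We evaluate the frontier in three settings, under (5) and (6). Recall that $U=\sqrt{T\log M\log T}$.

### 5.1 Reward shift

Let $\eta=0$ and $N\ge n_0$, and fix $h>0$, $m$ and $\varepsilon$. Then $\Lambda=1+o(1)$ is the boundary in the abstract. It gives the following requirements.

| Source size $\log N$ | Required $\log n_0$, up to a factor $1+o(1)$ |
|---|---|
| no source | $U$ |
| $aU$, with $a>1$ | $(a-\sqrt{a^2-1})\,U$ |
| $T^a$, with $1/2<a<1$ | $a\,T^{1-a}\log M\,\log T$ |

At the far end, suppose $N\ge M^TLn_0$. Taking $k=T$ in (4) gives squared error $O(T^3m\ell/n_0)$. A large enough source thus removes the exponential factor from the target's cost.

### 5.2 Transition shift

Let the mean rewards agree, and let $N\ge1/\eta\ge n_0$. Then $N_e\asymp1/\eta$ and $N_e\rho=1$. The optimal squared error, as long as it is below a constant, is
$$\eta\,e^{(1+o(1))U}.$$
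No further increase in $N$ reduces the exponent.

### 5.3 Choosing between sources

Suppose two source MDPs are known exactly, and one of them equals the target. Take them to be the two targets of Theorem 4.3(b), with $N=1$ and $\eta=2$. For any fixed $\xi>0$, reliably finding a $1/40$-optimal policy then needs more than $e^{(1-\xi)U}$ offline target trajectories.

By Theorem 4.3(a), $e^{(1+\xi)U}$ trajectories suffice with no source at all. In a single-stage problem, the same choice needs only a bounded number of observations.

## 6 Conclusions

Source data in sequential problems do more than reduce the variance at each stage. They expose the tails of the design, and so slow the growth of errors across stages. Theorem 4.3 gives the exact first-order size of this effect on the logarithmic scale, under both kinds of shift.

Three limitations remain. Algorithm 1 solves a nonconvex feasibility problem, and we make no claim of computational efficiency. We have not optimized the polynomial factors. Finally, Theorem 4.4 identifies the length of the linear-regret phase in high dimension, but not the optimal regret afterwards.

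## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

**Lemma A.1.** With probability at least $1-e^{-\ell}$, the following hold for both samples, where $n$ is the sample size. For all $t$, $H\in\mathcal H_t$, $\theta'\in\Theta$ and $\delta'\in\mathcal D^T$,
$$\Big|\sqrt{\hat P(H)}-\sqrt{P(H)}\Big|\le C\sqrt{L/n},\qquad \big|(\hat{\mathbb E}-\mathbb E)[\mathbb 1_HR_t(\theta',\delta')]\big|\le C\Big(\sqrt{P(H)L/n}+L/n\Big),$$
$$\|(\hat{\mathbb E}-\mathbb E)[\mathbf w_tr_t]\|_\infty\le C\sqrt{\ell/n},\qquad\|(\hat{\mathbb E}-\mathbb E)[\mathbf w_t\mathbf w_t^\top\delta_t']\|_\infty\le C\sqrt{L/n}.$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality [1, Theorem 5.1]. For a class of events with shatter coefficient $S$, with probability at least $1-\beta$, every event $A$ in the class satisfies
$$|\hat P(A)-P(A)|\le2\sqrt{x\max\{\hat P(A),P(A)\}},\qquad x=\frac{\log S(2n)+\log(8/\beta)}n .$$
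It follows that
$$\Big|\sqrt{\hat P(A)}-\sqrt{P(A)}\Big|\le2\sqrt x,\qquad|\hat P(A)-P(A)|\le2\sqrt{xP(A)}+4x .$$

Apply this to the events $H\cap\{f>y\}$, where $y\in\mathbb R$ and $f$ is one of
$$r_t,\qquad(\mathbf w_t)_j/B,\qquad\mathbf w_t^\top\theta_t',\qquad\max_aw_{t+1}(\mathbf s_{t+1},a)^\top\theta'_{t+1}.$$
By Sauer's lemma, half-spaces with $2s$-sparse normals cut out at most $p^{2s}(n'+1)^{2s+1}$ subsets of $n'$ points. A level set of the last function on $2n$ observations is determined by one such subset of $2nM$ points. Taking $\beta=e^{-\ell}/(4T)$ for each stage and sample therefore gives $x\le Cs\ell/n$.

Each $f$ is bounded by one, so
$$\mathbb 1_Hf=-\mathbb 1_H+\int_{-1}^1\mathbb 1_{H\cap\{f>y\}}\,dy .$$
Hence $|(\hat{\mathbb E}-\mathbb E)[\mathbb 1_Hf]|\le6\sqrt{xP(H)}+12x$. The residual is a linear combination of such functions, with absolute coefficients summing to at most $3+hB$. This proves the first two bounds.

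The entries of $\mathbf w_tr_t$ have sub-Gaussian norm at most $C$, and those of $\mathbf w_t\mathbf w_t^\top$ at most $CB$. A union bound over entries and stages, together with $\|\delta_t'\|_1\le h$, proves the last two bounds. ∎

For $\alpha\in(0,1)$, define the upper tail mean, or conditional value-at-risk [19], by
$$\mathsf A_\alpha(X)=\inf_z\{z+\alpha^{-1}\mathbb E(X-z)_+\}.$$

**Lemma A.2.**

(i) If $0\le g\le1$ and $\mathbb Eg=\alpha$, then $\mathbb E[gX]\le\alpha\mathsf A_\alpha(X)$. Equality holds for some convex combination $g$ of $\mathbb 1\{X>z\}$ and $\mathbb 1\{X\ge z\}$.

(ii) If $X=v^\top\mathbf w_t$, then
$$\mathsf A_\alpha(X)\le C\sqrt{\log(e/\alpha)}\,\|v\|_2,\qquad\max_{\sigma=\pm1}\mathsf A_{1/2}(\sigma X)\ge c\|v\|_2 .$$

(iii) For any $f$, we have $\mathsf A_\alpha(\max_af(\mathbf s_t,a))\le\mathsf A_{\alpha/M}(f(\mathbf s_t,a_t))$.

*Proof.* (i) Take expectations in $gX\le gz+(X-z)_+$. For equality, let $z$ be a $(1-\alpha)$-quantile and choose the combination whose mean is $\alpha$.

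(ii) Part (i) and Hölder's inequality give $\mathsf A_\alpha(X)\le\alpha^{-1/q}\|X\|_{L^q}$. Take $q=\max\{2,\log(1/\alpha)\}$. For the second claim, let $z$ be a median of $X$. Then
$$\max_\sigma\mathsf A_{1/2}(\sigma X)=|\mathbb EX|+\mathbb E|X-z|\ge\tfrac12\mathbb E|X|\ge\frac{\|X\|_{L^2}^3}{2\|X\|_{L^4}^2}\ge c\|v\|_2 .$$

(iii) Since $a_t$ is uniform given $\mathbf s_t$, we have $\mathbb E(\max_af(\mathbf s_t,a)-z)_+\le M\,\mathbb E(f(\mathbf s_t,a_t)-z)_+$ for every $z$. ∎

*Proof of Theorem 4.1.* We work on the event of Lemma A.1. We may assume $\eta\le2$.

**Step 1: the truth is feasible.** For any function $f$ of the state–action sequence, Cauchy–Schwarz gives
$$|\mathbb E^{(0)}f-\mathbb E^{(1)}f|\le\sqrt\eta\,\big(\|f\|_{L^2(P^{(0)})}+\|f\|_{L^2(P^{(1)})}\big).\tag{7}$$
Also $\sqrt{P^{(0)}(H)}\le\sqrt{P^{(1)}(H)}+\sqrt\eta$.

Let $\bar R_t=\bar r_t^{(0)}+\gamma V_{t+1}^*-Q_t^*$, evaluated along the trajectory. Then $|\bar R_t|\le3$, and the Bellman equation gives $\mathbb E^{(0)}[\mathbb 1_H\bar R_t]=0$. Hence $\mathbb E^{(0)}[\mathbb 1_HR_t(\theta,0)]=0$. By (7),
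$$\big|\mathbb E^{(1)}[\mathbb 1_HR_t(\theta,\delta)]\big|=\big|\mathbb E^{(1)}[\mathbb 1_H\bar R_t]\big|\le6\sqrt{\eta P^{(1)}(H)}+3\eta.\tag{8}$$

Put $\Sigma_t=\mathbb E^{(1)}\mathbf w_t\mathbf w_t^\top$. Then
$$\mathbb E^{(0)}[\mathbf w_tr_t]-\mathbb E^{(1)}[\mathbf w_t(r_t+\mathbf w_t^\top\delta_t')]=\Sigma_t(\delta_t-\delta_t')+(\mathbb E^{(0)}-\mathbb E^{(1)})[\mathbf w_t\bar r_t^{(0)}].\tag{9}$$
By (7), the last term has sup-norm at most $C\sqrt\eta$.

Lemma A.1 now shows that, for $\lambda$ large enough, $(\theta,\delta)$ meets all three conditions whenever $\nu'\ge\nu$. So the algorithm stops at some $\nu'\le2\nu$.

**Step 2: the contrast.** Let $d=\hat\delta_t-\delta_t$. Condition 3, Lemma A.1 and (9) give $\|\Sigma_td\|_\infty\le C\sqrt{\ell/n_0+\nu}$. Therefore
$$\|d\|_2^2\le\kappa^2d^\top\Sigma_td\le C\|d\|_1\sqrt{\ell/n_0+\nu}.$$
Since $\|d\|_1\le\min\{2h,\sqrt{2m}\|d\|_2\}$, we obtain $\|d\|_2\le Ce_\delta$.

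**Step 3: one stage.** Expectations now refer to a new source trajectory, with the estimates held fixed. Define
$$X_t=\mathbf w_t^\top\Delta_t,\qquad D_t=\mathbf w_t^\top(\hat\delta_t-\delta_t),\qquad Y_t=\max_aw_t(\mathbf s_t,a)^\top\hat\theta_t-V_t^*(\mathbf s_t).$$
All three are zero for $t>T$. Condition 2, Lemma A.1 and (8) imply
$$\big|\mathbb E[\mathbb 1_H(X_t-D_t-\gamma Y_{t+1})]\big|\le C\big(\sqrt{\nu P(H)}+\nu\big)\qquad(H\in\mathcal H_t).\tag{10}$$

Fix $\sigma=\pm1$ and $\alpha\ge\nu$. The vector $\Delta_t$ is $2s$-sparse. So the weight $g$ attaining $\mathsf A_\alpha(\sigma X_t)$ in Lemma A.2(i) is a convex combination of two indicators from $\mathcal H_t$. By concavity of the square root, (10) holds for $g$ with $P(H)$ replaced by $\alpha$.

For either sign we have $\sigma Y_{t+1}\le\max_a\sigma w_{t+1}(\mathbf s_{t+1},a)^\top\Delta_{t+1}$. Dividing by $\alpha$ and applying Lemma A.2 gives
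$$\mathsf A_\alpha(\sigma X_t)\le\gamma\,\mathsf A_{\alpha/M}(\sigma X_{t+1})+Ce_\delta\sqrt{\log(e/\alpha)}+C\sqrt{\nu/\alpha}.\tag{11}$$

**Step 4: $k$ stages.** If $M^k\nu>1$, then (3) follows from $\|\Delta_t\|_2\le\kappa\|X_t\|_{L^2}\le2\kappa$. Otherwise, apply (11) at stage $t+j$ with $\alpha=M^{-j}/2$, for $j=0,\dots,k-1$. This yields
$$\mathsf A_{1/2}(\sigma X_t)\le\gamma^k\mathsf A_{M^{-k}/2}(\sigma X_{t+k})+Ck^{3/2}e_\delta+C\sqrt{M^k\nu}.$$
Lemma A.2(ii), applied on both sides, proves (3).

Under the target law, condition 1 gives (10) with $D_t=0$ and $L/n_0$ in place of $\nu$. Steps 3 and 4 then give the second form of (3). Finally, $\sup|w_t^\top\Delta_t|\le B\sqrt{2s}\|\Delta_t\|_2$. Each term of (2) for the greedy policy is at most twice this quantity. ∎

### A.2 Proof of Theorem 4.2

As in [22], values shrink with the stage, and the Bellman equation is repaired at rarely visited states. Here the rate of shrinkage is the fastest that a sub-Gaussian design permits, to first order.

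Consider numbers $1/8\ge\vartheta_1\ge\dots\ge\vartheta_{T-1}>0$ and positive integers $k_1,\dots,k_{T-1}$. Call them a *$\beta$-schedule* if:

- **(S1)** $\vartheta_b^2\le(1+j)\vartheta_{b+j}^2$ whenever $0\le j\le k_b$ and $b+j\le T-1$;
- **(S2)** $\vartheta_{T-1}^2\le\beta\rho$;
- **(S3)** $\sum_b\vartheta_b^2M^{-k_b}\le\beta/N_e$.

**Lemma A.3.** Assume (5), and let a $\beta$-schedule with $\beta\le10^{-3}$ be given. There are two instances in $\Omega$, indexed by $\omega=\pm1$, with these properties.

(i) The Kullback–Leibler (KL) divergence between their data laws is at most $1000\beta$.

(ii) Their first-stage parameters are at distance $2\vartheta_1$.

(iii) The two losses of any policy sum to at least $\vartheta_1$.

*Proof.* Use *version R* below if $\min\{h^2,1/n_0\}\ge1/N_e$, and *version D* otherwise. By (S2),
$$\vartheta_{T-1}^2\le2\beta\min\{h^2,1/n_0\}\ \text{ in version R},\qquad\vartheta_{T-1}^2\le2\beta/N_e\ \text{ in version D}.\tag{12}$$

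**The target.** A state at stage $t$ is a triple $(b,\zeta,Z)$. Here $\zeta$ and $Z$ are signs, and $b$ is the start of the current run, with $0\le t-b<k_b$. At stage $T$ we always have $b=T$.

A *fresh state with bias $\mu$* has $b$ equal to its own stage, $\zeta$ uniform, and $Z$ independent of $\zeta$ with mean $\mu$. The initial state is fresh with bias zero. The transitions are as follows.

- Any action $a\ne1$ leads to a fresh state with bias zero.
- If $t<T-1$ and $t-b+1<k_b$, action 1 keeps $(b,\zeta)$ and draws a new uniform $Z$.
- If $t<T-1$ and $t-b+1=k_b$, action 1 leads to a fresh state with bias $4\omega\zeta\vartheta_b$.
- If $t=T-1$, action 1 leads to a fresh state with bias $4\omega\zeta\vartheta_b$ in version D, and bias zero in version R.

Rewards take values $\pm1$ and are conditionally independent of the next state. Their mean is $Z/4-c_t\mathbb 1\{a\ne1\}$, where $c_1=0$ and $c_t=1/4$ for $t\ge2$. In version R, add $\omega\zeta\vartheta_b$ to the mean for action 1 at stage $T-1$.

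**Linearity.** Put $X=\zeta\vartheta_b/\vartheta_t$ for $t<T$, and $X=\zeta$ for $t=T$. We claim that
$$Q_t^*=Z/4-c_t\mathbb 1\{a\ne1\}+\omega\vartheta_tX\,\mathbb 1\{a=1\}\qquad(t<T),\tag{13}$$
and that the last term is absent at $t=T$.

We argue backward from $t=T$. Action 1 is optimal at every stage $t\ge2$ for which the claim holds, because $\vartheta_b\le1/8$. So a fresh state with bias $\mu$ has expected optimal value $\mu/4$, and a continued run has expected optimal value $\omega\zeta\vartheta_b$. Each of the four transition rules now gives (13) at the preceding stage.

Use the features $(1,Z,X)\mathbb 1\{a=a'\}$ for $a'=1,\dots,M$. Pad to dimension $p$ with independent random signs that are appended to the state. Then (13) is $2M$-sparse and bounded by one. By (S1), $X^2\le1+t-b\le T$. This verifies Assumption 1.

**The design.** Given the actions, the current pair $(\zeta,Z)$ is uniform. So the second-moment matrix is diagonal, with entries at least $1/M$. Moreover $P(t-b\ge j)\le M^{-j}$. Together with $X^2\le1+t-b$, this gives $\|X\|_{L^q}\le C\sqrt q$ and $\mathbb EX^2\le2$. Assumption 2 follows for a suitable $\kappa_0(M)$.

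**The source.** Its mean reward is $Z/4-c_t\mathbb 1\{a\ne1\}$. The contrast is then zero in version D. In version R it has a single nonzero entry, of size $\vartheta_{T-1}\le h$.

If $\eta\le1/N$, give the source the target's transitions. If $\eta>1/N$, set all its biases to zero, so that it does not depend on $\omega$. The design calculation applies in both cases.

**Divergences.** Two random signs with means $\mu,\mu'\in[-1/2,1/2]$ have KL divergence at most $\frac43(\mu-\mu')^2$. A run starting at $b$ is completed with probability at most $M^{-k_b}$. Compare any two of the three state–action laws given by $\omega=1$, $\omega=-1$ and zero bias. By the chain rule, (S3) and (12), their divergence is at most
$$86\Big(\sum_b\vartheta_b^2M^{-k_b}+2\vartheta_{T-1}^2\mathbb 1\{\text{version D}\}\Big)\le\frac{430\beta}{N_e}.\tag{14}$$
In version R, the rewards add at most $11\vartheta_{T-1}^2\le22\beta/n_0$ per target trajectory.

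If $\eta\le1/N$, then $n_0+N\le2N_e$, and the total divergence is at most $882\beta$. If $\eta>1/N$, only the target data contribute, and the total is at most $452\beta$.

In the latter case $N_e\ge1/(2\eta)$. Squared Hellinger distance is at most KL divergence, so (14) bounds the shift by $860\beta\eta\le\eta$. This proves Assumption 3 and (i).

Property (ii) follows from (13). At stage 1, action 1 has advantage $\omega\zeta\vartheta_1$ over every other action. Every choice therefore loses $\vartheta_1$ in exactly one instance, and (2) gives (iii). ∎

To verify Remark 3, note that a zero-bias source has its mean reward as its optimal $Q$-function. The same is true, under either choice of transitions, if we delete $Z/4$ from the source reward. The contrast then has at most $M+1$ nonzero entries and $\ell_1$-norm at most $M$.

*Proof of Theorem 4.2.* Suppose a $\beta$-schedule has $\vartheta_1=5\varepsilon$. By (ii) and (iii), no estimate or policy is $\varepsilon$-accurate in both instances. By (i) and Pinsker's inequality, the failure probability in one instance is at least
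$$\tfrac12\big(1-\sqrt{500\beta}\big).\tag{15}$$

Take $\beta=1/2000$, $k_b=k$ and $\vartheta_t^2=25\varepsilon^2(1+k)^{-(t-1)/k}$. Condition (S1) holds because $(1+k)^{j/k}\le1+j$ for $0\le j\le k$. Conditions (S2), (S3) and $\vartheta_1\le1/8$ hold when $c$ is small. ∎

### A.3 Proof of Theorem 4.3

Put $u=\log(N_e\varepsilon^2)$ and $u_0=\log(N_e\rho)\ge0$. By (6), $(u-u_0)/\log T\to\infty$. In this notation,
$$\Lambda=\frac{u^2-u_0^2}{2T\log M\log u}.$$

*Proof of (a).* Let $F(\tau)=N_e\max_{t>T-\tau}\|\Delta_t\|_2^2$, so that $F(0)=0$.

First suppose $(1/N+\eta)^{-1}\ge n_0$. Then $\nu\le2L/N_e$. The bound on $\min(m,h\sqrt{n_0})$ in (6) gives
$$e_\delta^2\le T^{c_0}\min\{h^2,\ell/n_0+\nu\}\le T^{O(1)}\rho .$$
In the opposite case $L/n_0\le2L/N_e$, and we use the second form of (3). Either way there is a constant $c_1$ such that, on the event of Theorem 4.1,
$$F(\tau+k)\le C(k+1)F(\tau)+T^{c_1}(e^{u_0}+M^k)\qquad(\tau,k\ge0).\tag{16}$$
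Here the case $k=0$ is trivial, and the case $k>T$ follows from $k=T$.

Choose $C'$ so that $C(k+1)+2\le C'u$ for all $k\le u/\log M$. Set
$$d=\log(C'u),\qquad k_j=\Big\lfloor\frac{u_0+jd}{\log M}\Big\rfloor,\qquad\tau_j=\sum_{i<j}k_i .$$
Induction in (16) shows that $F(\tau_j)\le T^{c_1}e^{u_0+jd}$ as long as $u_0+jd\le u$.

Choose a constant $c_2$ with $T^{c_2}\ge8T^2B^2s$, and let
$$J=\big\lfloor\{u-u_0-(c_1+c_2)\log T\}/d\big\rfloor .$$
Since $u\le\ell\le T^{c_0}$, we have $d=(1+o(1))\log u=O(\log T)$. Hence $J\to\infty$ and $Jd=(1-o(1))(u-u_0)$. Consequently,
$$\tau_J\ge\frac{Ju_0+J(J-1)d/2}{\log M}-J=(1-o(1))\frac{u^2-u_0^2}{2\log M\log u}=(1-o(1))\Lambda T .$$
This is at least $T$ for large $T$. So $\max_t\|\Delta_t\|_2^2\le\varepsilon^2T^{-c_2}$, and the loss bound of Theorem 4.1 gives $\operatorname{Loss}(\hat\pi)\le\varepsilon$. ∎

*Proof of (b).* By (15), it suffices to construct a $(1/T)$-schedule with $\vartheta_1=5\varepsilon$ for all large $T$. Fix a small $\xi>0$ and put
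$$v_1=(1+\xi)u,\qquad v_{T-1}=u_0+\xi u-\log(25T).$$
Then $v_1>v_{T-1}\ge\xi u/2$ for large $T$. Interpolate the squares linearly:
$$v_t^2=v_1^2-(t-1)D,\qquad D=\frac{v_1^2-v_{T-1}^2}{T-2}.$$
Define $\vartheta_t^2=25\varepsilon^2e^{v_t-v_1}$ and $k_t=\lfloor v_t/\log M\rfloor$.

We have $\vartheta_{T-1}^2=\rho/T$, which is (S2). For (S3),
$$N_e\sum_b\vartheta_b^2M^{-k_b}\le25MTe^{u-v_1}=25MTe^{-\xi u}\le1/T .$$

It remains to check (S1). Note that $v_1-v_{T-1}=(1+o(1))(u-u_0)$ and $v_1+v_{T-1}\le(1+2\xi)(u+u_0)$. Since $\limsup\Lambda<1$, we can choose $\xi$ so that eventually
$$D\le2(1-2\xi)\log M\,\log u .$$

Fix $b$ and put $j_*=v_b/\log M$. For $0\le j\le k_b$ with $b+j\le T-1$,
$$\log\frac{\vartheta_b^2}{\vartheta_{b+j}^2}=v_b-v_{b+j}=\frac{jD}{v_b+v_{b+j}} .$$
This is at most $2\log u$. Hence $v_{b+j}=(1-o(1))v_b$, uniformly in $b$ and $j$. Substituting this back, we get for large $T$
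$$v_b-v_{b+j}\le\frac j{j_*}(1-\xi)\log u\le\frac j{j_*}\log(1+j_*)\le\log(1+j).$$
The middle step uses $j_*\ge\xi u/(2\log M)$, and the last uses concavity. ∎

### A.4 Proof of Theorem 4.4

Use the schedule just constructed, with $\beta=1/T$, and choose version R or D as before. We run $J=p-2$ copies of a run process. In instance $j$, only copy $j$ affects the rewards.

**The instances.** The state at stage $t$ contains a sign $Z_t$ and new independent uniform labels $c_{1,t},\dots,c_{J,t}\in\{1,\dots,M\}$. For $t\ge2$ it also contains a pair $(\zeta_i,b_i)$ for each copy $i$. We say that copy $i$ is *matched* at stage $t$ if $a_t=c_{i,t}$.

The first action sets $\zeta_i=\mathbb 1\{a_1=c_{i,1}\}$ and $b_i=1$. Afterwards $\zeta_i$ never changes. At stages $2\le t\le T-1$, a match keeps $b_i$, and a mismatch sets $b_i=t$. Below, $(\zeta_i,b_i)$ denotes the pair after the current action.

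If $t<T-1$ and $t-b_i=k_{b_i}$, copy $i$ *completes its run* and enters the next stage with start time $t+1$. In instance $j$, the sign $Z_{t+1}$ has mean $4\zeta_j(\vartheta_{b_j}-\vartheta_{t+1})$ when copy $j$ completes its run, and mean zero otherwise. The sign $Z_1$ is uniform.

Rewards are signs with mean $Z_t/4$. At stage $T-1$ the amount $\zeta_j\vartheta_{b_j}$ is paid out. In version R it is added to the mean reward. In version D the mean of $Z_T$ is set to $4\zeta_j\vartheta_{b_j}$.

The source has mean reward $Z_t/4$. It has the target's transitions if $\eta\le1/N$, and zero biases otherwise.

**Membership in $\Omega$.** Since $\vartheta_t$ is decreasing, matching copy $j$ is always optimal. Backward induction gives
$$Q_T^*=Z_T/4,\qquad Q_t^*=Z_t/4+\zeta_j\vartheta_{b_j}\quad(t<T).$$

Put $X_{i,t}=\zeta_i\vartheta_{b_i}/\vartheta_t$ for $t<T$, and $X_{i,T}=\mathbb 1\{a_T=c_{i,T}\}$. Use the features $1$, $Z_t$ and $X_{i,t}-\mathbb EX_{i,t}$ for $i\le J$, with the expectation taken under uniform actions. Then $Q_t^*$ is 3-sparse, and the features are bounded by $\sqrt T$. The contrast vanishes in version D. In version R it is 2-sparse, with $\ell_1$-norm at most $3\vartheta_{T-1}\le h$.

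Under uniform actions, the match indicators are independent Bernoulli$(1/M)$ variables. So the $X_{i,t}$ are independent across $i$, with variance at least $(1-1/M)/M$. By (S1) they have bounded sub-Gaussian norm, as in Lemma A.3.

Given the other features, $Z_t$ has variance at least $3/4$. Split a vector as $v=(v_Z,v')$. Then
$$\|v^\top\mathbf w_t\|_{L^2}\ge\max\{|v_Z|/2,\ c\|v'\|_2-|v_Z|\},$$
which gives Assumption 2. The calculation (14) gives Assumption 3.

**Adaptive data.** Let $\mathbb P_j$ be the law of all the data in instance $j$. Let $\mathbb P_0$ be the corresponding law when all biases and the extra reward are removed.

Fix an episode and a window of $r\le T$ stages. For each action sequence on the window, the number of copies matched throughout is Binomial$(J,M^{-r})$. Let $K$ be the largest of these $M^r$ counts. Jensen's inequality gives
$$\mathbb EK\le\log\mathbb Ee^K\le r\log M+(e-1)JM^{-r}.$$
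So, however the learner adapts, the expected fraction of copies matched throughout the window is at most
$$2M^{-r}+T(\log M)/J.\tag{17}$$

Summing (17) over $r$ and using (S1) gives $J^{-1}\sum_j\mathbb E_0X_{j,T-1}^2\le C$. Now apply the chain rule for KL divergence, averaged over $j$. The transitions of one episode contribute at most
$$C\sum_b\vartheta_b^2\Big(M^{-k_b}+\frac TJ\Big)+C\vartheta_{T-1}^2\mathbb 1\{\text{version D}\}\le\frac{C\beta}{N_e},$$
by (S3), (12) and $p\ge T^4N_e$. At most $2N_e$ episodes have transitions that depend on $j$. The rewards of each target episode contribute at most $C\beta/n_0$. Therefore
$$\frac1J\sum_j\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le C/T .$$

**Conclusion.** By (2), a policy $\pi$ has loss at least $\vartheta_1P^\pi(a_1\ne c_{j,1})$ in instance $j$. For $j\ne j'$, the two probabilities sum to at least $P(c_{j,1}\ne c_{j',1})\ge1/2$. Since $\vartheta_1=5\varepsilon$, a policy has loss at most $\varepsilon$ in at most one instance.

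For any policy $\hat\pi$ computed from the data, Pinsker's inequality now gives
$$\frac1J\sum_j\mathbb P_j\{\operatorname{Loss}(\hat\pi)\le\varepsilon\}\le\frac1J+\frac C{\sqrt T}.$$
Applied to the final policy, this proves the first claim. Applied to the policy of each target episode and summed, it shows that the expected regret, averaged over $j$, is at least $(1-o(1))n_0\varepsilon$. ∎
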